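\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\newtheorem*{rem*}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\med}{med}

\begin{document}
\title{Superposition of Setup Costs and Peak Pricing\\ in Refrigeration Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A setup cost $K$ rewards running a compressor rarely, while a peak price $P$ rewards running it steadily. The structure of optimal refrigeration schedules has been described for each cost alone. We study the two together, in the lossless inventory model with convex temperature penalties and bounded heat loads. We show that their effects on the optimal cost add, up to an interaction term between $-\sqrt{2KPW}$ and $2\sqrt{KPW}$. Here $W$ bounds the expected heat removed by optimal policies when one or both costs are absent. This holds for arbitrarily correlated loads and any number of peak charges, and in this generality both constants are sharp. An explicit rule merges the two separately optimal policies into one that is within $(2+\sqrt2)\sqrt{KPW}$ of optimal. For independent loads and one peak charge, we also construct a threshold feedback policy whose relative optimality gap vanishes as $\sqrt{KPW}$ becomes small compared with the optimal cost.
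\end{abstract}

\section{Introduction}
\label{sec:int}

Refrigeration is a major consumer of electricity in food storage and the process industries. A cold facility also has some freedom over when it consumes, because heat removed now need not be removed later. Better scheduling can therefore lower its bill without new equipment. Recent work studies this opportunity by treating stored cooling as an inventory \cite{konda,chen}.

Two parts of the bill pull the schedule in opposite directions. A compressor draws a fixed amount of power whenever it is on, and this \emph{setup cost} $K$ favors a few large runs. The utility charges a \emph{peak price} $P$ for the largest run of the billing period, which favors many small ones. When $P=0$ and the heat loads are independent, an $(s,S)$ thermostat is optimal \cite{scarf}. Konda et al.\ \cite{konda} formulated the model with both costs and showed that, when $K=0$, the optimal policy switches on at a temperature that depends on the current peak. Their structural results leave open the case in which both costs are positive.

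\vspace{4pt}
\noindent\textbf{Case Study.} The tariff reported in \cite{konda} has three time-of-use (TOU) windows and four peak charges, one for each window and one for the whole month. The compressor power curves shown there are affine, so a setup cost is also present. Even for independent loads, the exact dynamic program is nonconvex and has five state variables. Dropping the peak charges leaves a scalar problem, and dropping the setup cost leaves a convex one. An operator would like to solve these two easier problems and combine the answers.
\vspace{4pt}

Peak charges have been treated by predictive control \cite{risbeck}, by dynamic programming on an enlarged state \cite{jones,yang}, and by singular control \cite{carmona}. The closest work on setup costs concerns a hard limit on the order size, which is what an existing peak becomes when $P$ is very large. There, optimal policies admit partial descriptions \cite{gallego} and need not have a single on/off threshold \cite{rossi}. A policy with a factor-$4$ guarantee is known for that model \cite{shi}, as are error bounds for heuristics under general per-period ordering costs \cite{lu}. These results do not cover a peak that the controller raises as the loads unfold. To our knowledge, no guarantee was available for that problem with $K>0$.

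Our first result, Theorem~\ref{thm:main}, is a superposition principle for the model of \cite{konda} with bounded loads. Let $V$ be the optimal cost, and let $V_K$, $V_P$ and $V_0$ be the optimal costs with only the setup cost, only the peak charges, and neither. Then
\begin{equation*}
-\sqrt{2KPW}\le V-(V_K+V_P-V_0)\le 2\sqrt{KPW},
\end{equation*}
where $W$ bounds the expected heat removed in the three easier problems. The horizon, the TOU prices and the convex penalties enter the bound only through $W$. It allows correlated loads and overlapping peak windows, and in this generality neither constant can be improved. The upper bound is met by an explicit policy, which keeps the thermostat's cumulative cooling inside a randomly placed interval around that of the peak-optimal policy.

Our second result, Theorem~\ref{thm:threshold}, concerns the threshold rules used in practice. For independent loads and one peak charge, we construct a feedback policy that is monotone in the temperature, and so has a single on/off threshold for each time and peak. For any $\eps\in(0,1/2]$, it can be tuned to cost at most $(1+4\eps)V+26\sqrt{KPW}/\eps$. Both policies are asymptotically optimal when $\sqrt{KPW}/V\to0$, and they are within a constant factor of optimal when this ratio is bounded.

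Several of our tools have precedents. Solutions of two relaxations are recombined in \cite{gayon} for a deterministic multi-echelon problem. The uniform random offset is familiar from batch ordering \cite{hadley}, and the slope inequality in Lemma~\ref{lem:A} is a variant of strong $CK$-convexity \cite{gallego}. The pre-cooling rule uses a reservation price in the manner of one-way trading \cite{elyaniv}.

\section{Setup and Peak Pricing Model}
\label{sec:model}

Following \cite{konda}, the temperature starts at a given $x_1$ and evolves over $t=1,\dots,T$ according to
\begin{equation}
x_{t+1}=x_t-u_t+q_t,
\end{equation}
where $u_t\ge0$ is the heat removed and $q_t\ge0$ is a bounded random heat load. The loads may have any joint distribution. The information available at time $t$ includes $q_1,\dots,q_{t-1}$, may include forecasts, and is not affected by the control. A \emph{policy} is a nonnegative sequence $u=(u_t)$ adapted to this information. We write $U_t=u_1+\dots+u_t$ for its cumulative cooling, with $U_0=0$.

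With TOU prices $a_t\ge0$ and convex penalties $h_t:\R\to\R_{\ge0}$, the operating cost and the number of setups are
\begin{align*}
F(u)&=\sum_{t=1}^T\big(a_tu_t+h_t(x_{t+1})\big),\\
N(u)&=\#\{t:u_t>0\}.
\end{align*}
The tariff has finitely many peak charges. Charge $j$ has a price $P_j\ge0$, a set of times $\mathcal T_j$, and an initial peak $y^j\ge0$. We set
\begin{equation*}
\Pi(u)=\sum_jP_j\max\Big\{y^j,\max_{t\in\mathcal T_j}u_t\Big\},\qquad P=\sum_jP_j .
\end{equation*}
In Section~\ref{sec:cost} we use only that, for $c\ge0$,
\begin{equation}
\label{eq:lip}
u_t\le u'_t+c\ \text{ for all }t\quad\Longrightarrow\quad\Pi(u)\le\Pi(u')+Pc .
\end{equation}
The total cost is
\begin{equation}
J(u)=\E\big[F(u)+KN(u)+\Pi(u)\big],
\end{equation}
and $V=\inf_uJ(u)$. The three relaxed problems are
\begin{gather*}
V_0=\min_u\E[F],\qquad V_K=\min_u\E[F+KN],\\
V_P=\min_u\E[F+\Pi].
\end{gather*}
We assume that these three minima are attained and fix optimal policies $u^0,u^K,u^P$. We denote their expected total cooling $\E[U_T]$ by $W_0,W_K,W_P$, and let $W$ be the largest of the three. To avoid trivial cases, we take $K,P,W_0,W_P>0$.

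The \emph{independent model} is the special case considered in \cite{konda}. The loads are independent, only past loads are observed, and there is a single charge $\Pi=Py_{T+1}$, where $y_{t+1}=\max\{y_t,u_t\}$ and $y_1\ge0$ is given.

\section{Optimal Cost Characterization}
\label{sec:cost}

We first describe how to merge a policy $u^A$ that has few setups with a policy $u^B$ that has low peaks. Both are simulated on the observed loads, each with its own virtual temperature. Fix $c>0$, draw $\xi$ uniformly from $[0,c)$ independently of everything else, and set $\theta_0=\xi$ and
\begin{equation*}
\theta_t=\begin{cases}\theta_{t-1}&\text{if }u^A_t>0,\\(\theta_{t-1}+u^B_t)\bmod c&\text{if }u^A_t=0.\end{cases}
\end{equation*}
With $\med$ denoting the median, the \emph{merged policy} is defined by its cumulative cooling
\begin{equation}
\label{eq:merge}
U_t=\med\big\{U^B_t-\theta_t,\ U^A_t,\ U^B_t-\theta_t+c\big\}.
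\end{equation}
Its cost is averaged over $\xi$, so some fixed value of $\xi$ does at least as well.

\begin{thm}
\label{thm:main}
In the model of Section~\ref{sec:model}, the interaction term $I=V-(V_K+V_P-V_0)$ satisfies
\begin{equation}
\label{eq:main}
-\sqrt{2KPW_0}\ \le\ I\ \le\ 2\sqrt{KPW_P}.
\end{equation}
Neither constant can be improved in this model. With $u^A=u^K$, $u^B=u^P$ and $c=\sqrt{KW_P/P}$, the merged policy costs at most
\begin{equation*}
V_K+V_P-V_0+2\sqrt{KPW_P}\le V+(2+\sqrt2)\sqrt{KPW}.
\end{equation*}
\end{thm}

Both bounds come from exchanging cooling between two policies. We write $\E_\xi$ for the average over $\xi$ with all other randomness held fixed.

\begin{lem}
\label{lem:exchange}
Let $u^A,u^B$ be policies, and let $u$ be a policy that also depends on $\xi$. Suppose that, for every $t$, $U_t$ lies between $U^A_t$ and $U^B_t$, and $\E_\xi u_t\le u^A_t+u^B_t$. Then $u^C=u^A+u^B-\E_\xi u$ is a policy, and on every sample path
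\begin{equation*}
\E_\xi F(u)+F(u^C)\le F(u^A)+F(u^B).
\end{equation*}
\end{lem}
\begin{proof}
The sequence $u^C$ is adapted and nonnegative, and the TOU costs on the two sides are equal. The penalty at time $t$ is a convex function of the cumulative cooling. Both $U_t$ and $U^C_t$ lie between $U^A_t$ and $U^B_t$, where this function is at most its chord. Since the chord is affine and $\E_\xi U_t+U^C_t=U^A_t+U^B_t$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bound.} Let $u$ be the merged policy, and put $D_t=U^B_t-\theta_t$ and $d_t=D_t-D_{t-1}$. Then
\begin{equation*}
d_t=\begin{cases}u^B_t&\text{if }u^A_t>0,\\c\lfloor(\theta_{t-1}+u^B_t)/c\rfloor&\text{if }u^A_t=0.\end{cases}
\end{equation*}
On each sample path every $\theta_t$ is uniform on $[0,c)$, so $\E_\xi d_t=u^B_t$. Eq.~\eqref{eq:merge} gives $U_0=0$, and monotonicity of the median gives $0\le u_t\le\max\{u^A_t,d_t\}$. Moreover, $U_t$ is the projection of $U^A_t$ onto $[D_t,D_t+c]$, an interval that contains $U^B_t$. Hence Lemma~\ref{lem:exchange} applies.

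If $u^A_t>0$, then $u_t\le D_t+c-D_{t-1}=u^B_t+c$. If $u^A_t=0$, then $u_t\le d_t\le u^B_t+c$. In the latter case a setup requires $d_t\ge c$, which has probability at most $u^B_t/c$. Thus
\begin{equation*}
\Pi(u)\le\Pi(u^B)+Pc,\quad\E_\xi N(u)\le N(u^A)+U^B_T/c .
\end{equation*}
We add these bounds to Lemma~\ref{lem:exchange} and use $\E F(u^C)\ge V_0$ to get
\begin{align}
J(u)\le{}&\E[F(u^A)+KN(u^A)]+\E[F(u^B)+\Pi(u^B)]\nonumber\\
&-V_0+Pc+K\,\E[U^B_T]/c.\label{eq:blackbox}
\end{align}
The stated choices of $u^A$, $u^B$ and $c$ give the upper bound.

\emph{Lower bound.} We now split one good policy into a policy with few setups and a policy with low peaks. Let $u^A$ be any policy and let $u^B=u^0$. For $c>0$, let $R_t$ be the smallest point of $\xi+c\mathbb Z$ that is at least $U^B_t$, so that $R_t-U^B_t$ is uniform on $[0,c)$. Set $U_0=0$ and
\begin{equation*}
U_t=\max\big\{\min\{U^A_t,R_t\},\ U_{t-1}+(U^B_t-R_{t-1})^+\big\}.
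\end{equation*}
If $U_{t-1}\le R_{t-1}$, the second entry either equals $U_{t-1}$ or is at most $U^B_t$. By induction,
\begin{equation*}
\min\{U^A_t,R_t\}\le U_t\le\min\big\{R_t,\max\{U^A_t,U^B_t\}\big\},
\end{equation*}
so $U_t$ lies between $U^A_t$ and $U^B_t$. The left inequality at time $t-1$, together with $U^B_t\le R_t$, also gives
\begin{equation}
\label{eq:split}
(U^B_t-R_{t-1})^+\le u_t\le u^A_t+R_t-R_{t-1}.
\end{equation}
Averaging over $\xi$ yields $u^B_t-c/2\le\E_\xi u_t\le u^A_t+u^B_t$. Hence Lemma~\ref{lem:exchange} applies, and $u^C_t\le u^A_t+c/2$.

Since $R_t>R_{t-1}$ with probability at most $u^B_t/c$, Eq.~\eqref{eq:split} also gives $\E_\xi N(u)\le N(u^A)+U^B_T/c$. Using $u$ in the problem defining $V_K$ and $u^C$ in the problem defining $V_P$, we obtain
\begin{equation*}
V_K+V_P\le J(u^A)+V_0+KW_0/c+Pc/2 .
\end{equation*}
We take $c=\sqrt{2KW_0/P}$ and the infimum over $u^A$. Examples~\ref{ex:upper} and \ref{ex:lower} below show that the constants are sharp.
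\end{proof}

In both examples, $K=P=1$, $a_t=0$, there is one peak charge over the whole horizon with initial peak $0$, and $n$ is a large integer.

\begin{ex}[The costs conflict]
\label{ex:upper}
Let $T=x_1=n^2$ and $q_t=0$. Let $h_t=0$ for $t<T$ and $h_T(x)=2|x|$. Then $V_0=0$. The policy $u^K$ removes all the heat in one run and $u^P$ removes one unit per period, so $V_K=V_P=1$ and $W_P=n^2$.

Every policy satisfies $N(u)+\max_tu_t\ge2\sqrt{U_T}$. Therefore
\begin{equation*}
V\ge\min_{U\ge0}\big\{2\sqrt U+2|n^2-U|\big\}=2n,
\end{equation*}
and $I\ge2n-2=(2-o(1))\sqrt{KPW_P}$. Note that $u^K$ and $u^P$ each cost $n^2+1$ in the full problem, while their merger costs at most $2n+2$.
\end{ex}

\begin{ex}[The costs share a remedy]
\label{ex:lower}
Let $x_1=0$, and let $\tau\ge1$ be geometric with success probability $p=n^{-4}$. The load is $1$ before time $\tau$, is $2n^3$ at time $\tau$, and is $0$ afterward. At time $t$ the controller knows exactly $q_1,\dots,q_t$. Let $h_t(x)=px^-+Tx^+$, where $x^\pm=\max\{\pm x,0\}$. Then $u^0=q$, $V_0=0$ and $W_0\le n^4+2n^3$.

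For any policy, $x_t$ is constant on the event $\{\tau\ge t\}$, so
\begin{equation}
\label{eq:hazard}
\E\sum_{t\le\min\{\tau,T\}}px_t^-=\E\big[x_\tau^-\one\{\tau\le T\}\big].
\end{equation}
When $\tau\le T$, we also have $u_\tau+h_\tau(x_{\tau+1})\ge2n^3-x_\tau^-$. Hence $V_P\ge2n^3\Pr(\tau\le T)$.

Now consider the policy that removes $n^3$ whenever $x_t=0$ before time $\tau$, and removes $2n^3-x_\tau^-$ at time $\tau$. By \eqref{eq:hazard}, its expected penalties and peak charge total at most $2n^3$. It has at most $n+2$ expected setups, so $V\le2n^3+n+2$.

To bound $V_K$, divide the periods before $\tau$ into blocks, starting a new block at each setup. In a block of length $k$ the temperature rises by one each period, so the penalties total at least $pk(k-1)/2$. Every block except possibly the first contains a setup, and
\begin{equation*}
1+pk(k-1)/2\ge k\big(\sqrt{2p}-p/2\big).
\end{equation*}
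Thus $V_K\ge(\sqrt{2p}-p/2)\,\E\min\{\tau-1,T\}-1$. For large $T$ these bounds give
\begin{equation*}
I\le n+6-\sqrt2\,n^2\le-(1-o(1))\sqrt{2KPW_0}.
\end{equation*}
Here the cooling stored to protect the peak also saves setups.
\end{ex}

\begin{rem*}
Eq.~\eqref{eq:blackbox} does not require $u^A$ or $u^B$ to be optimal. Any thermostat may be merged with any peak-aware controller, such as a convex predictive controller. Their optimality gaps in their own problems are added to the bound, with $\E[U^B_T]$ in place of $W_P$.
\end{rem*}

\section{Threshold Policy Characterization}
\label{sec:policy}

The merged policy carries two simulated facilities in its memory. We now show that, in the independent model, it can be replaced by a threshold rule on the measured temperature and peak, with a larger error.

\begin{thm}
\label{thm:threshold}
Consider the independent model and let $\eps\in(0,1/2]$. The feedback policy $u_t=\pi_t(x_t,y_t)$ in Eq.~\eqref{eq:policy} below is nondecreasing in $x_t$. In particular, it is off below a temperature threshold that depends on $t$ and $y_t$, and on above it. Its cost satisfies
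\begin{equation*}
J\le V+4\eps(V_P-V_0)+\frac{26}{\eps}\sqrt{KPW}.
\end{equation*}
\end{thm}

The policy is built from the three relaxed problems, each with a surcharge on cooling. Set
\begin{equation*}
\kappa=\frac1\eps\sqrt{\frac{KP}W},\qquad c=\frac K\kappa,\qquad\Lambda=\frac{2c}{\eps^2}.
\end{equation*}
Let $\alpha_t=a_t+2\kappa$ for $t\le T$, let $\alpha_{T+1}=0$, and define the convex function
\begin{equation*}
L_t(z)=\E\big[h_t(z+q_t)+\alpha_{t+1}(z+q_t)\big]-\alpha_tz .
\end{equation*}
Every policy with $\E[U_T]<\infty$ satisfies
\begin{equation}
\label{eq:absorb}
\E[F(u)+2\kappa U_T]=\alpha_1x_1+\E\sum_tL_t(x_t-u_t).
\end{equation}
Let $\chi(0)=0$ and $\chi(u)=\max\{K,\kappa u\}$ for $u>0$. This function is nondecreasing and subadditive. Starting from $A_{T+1}=C_{T+1}=0$ and $B_{T+1}(x,y)=Py$, define
\begin{align*}
H_t(z)&=L_t(z)+\E A_{t+1}(z+q_t),\\
A_t(x)&=\min_{u\ge0}\{\chi(u)+H_t(x-u)\},\\
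f_t(z,y)&=L_t(z)+\E B_{t+1}(z+q_t,y),\\
B_t(x,y)&=\min_{u\ge0}\{2\kappa u+f_t(x-u,\max\{y,u\})\},\\
G_t(z)&=L_t(z)+\E C_{t+1}(z+q_t),\\
C_t(x)&=\min_{u\ge0}\{\kappa u+G_t(x-u)\}.
\end{align*}
Thus $A$ accounts for setups, $B$ for the peak, and $C$ for neither.

The loads are bounded, so we may make $h_t$ grow quadratically above the highest reachable temperature without changing the cost of any policy. The functions $H_t$, $f_t$ and $G_t$ are then continuous and at least $\E h_t(z+q_t)-\alpha_tz$, which tends to infinity with $|z|$. Hence all minima are attained. With $\Sigma_t=B_t-C_t$, Eq.~\eqref{eq:absorb} and $\chi(u)\le K\one\{u>0\}+\kappa u$ give
\begin{equation}
\label{eq:values}
\begin{aligned}
\alpha_1x_1+A_1(x_1)&\le V_K+3\kappa W,\\
\Sigma_1(x_1,y_1)&\le V_P-V_0+4\kappa W.
\end{aligned}
\end{equation}

Derivatives of convex functions are taken from the right, so $C_t'=\min\{G_t',\kappa\}$. We set
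\begin{equation*}
\beta_t=G_t-C_t,\qquad m_t=2\kappa-C_t'.
\end{equation*}
The function $\beta_t\ge0$ is nondecreasing and measures the loss from staying too warm. The function $m_t\ge\kappa$ is nonincreasing and is the marginal price of pre-cooling.

Let $S_t$ minimize $H_t$, and let $s_t=\inf\{x:A_t(x)<H_t(x)\}$. Let $\rho_t(x,y)$ be the smallest minimizer in the definition of $B_t$. At the state $(x,y)$, write
\begin{gather*}
\hat y=\max\{y-2\Lambda-c,\Lambda\},\qquad r=\frac{\kappa\Lambda}{m_t(x-\Lambda)}\in(0,\Lambda],\\
\psi(\ell)=\rho_t(x-2\Lambda+\ell,\hat y).
\end{gather*}
The policy takes the larger of two requests:
\begin{equation}
\label{eq:policy}
\begin{aligned}
\pi_t(x,y)&=\max\{v,w\},\\
v&=\one\{x>s_t\}\min\{x-S_t,\ \psi(0)+2\Lambda+c\},\\
w&=\one\{\psi((1-\eps)r)>0\}\,\psi(r).
\end{aligned}
\end{equation}
The request $v$ is an $(s,S)$ thermostat with a limit on its output. The request $w$ performs the pre-cooling of the peak-only policy in batches, and it waits longer when pre-cooling is expensive. We analyze the two ingredients in turn, omitting the index $t$ where it is clear.

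\begin{lem}
\label{lem:A}
For every $t$, the following hold.

(a) For $z\le z'$,
\begin{align*}
H(z')-H(z)&\ge G(z')-G(z)-K,\\
H(z')-H(z)&\le G(z'+c)-G(z+c)+K.
\end{align*}

(b) For $d>0$ and $x+d\le z<z'$,
\begin{equation*}
\frac{H(x+d)-H(x)-\chi(d)}d\le\frac{H(z')-H(z)}{z'-z}.
\end{equation*}

(c) We have $S\le s$, $A(x)=H(x)$ for $x\le s$, and $A(x)\ge H(S)+K$ for $x>s$.
\end{lem}
\begin{proof}
We prove by backward induction the first inequality of (a), part (b), and
\begin{equation}
\label{eq:step}
H(z+d)-H(z)\le d\,G'(z+d)+\chi(d)-\kappa d
\end{equation}
for $d>0$. All three hold with $(A_{T+1},C_{T+1})$ in place of $(H,G)$. They are preserved by averaging over $q_t$ and by adding the convex function $L_t$ to both members of the pair. It remains to pass from $(H,G)$ to $(A,C)$.

If $u$ is optimal for $A$ at $x$, then using $u+d$ or $u$ at $x+d$ shows that
\begin{multline}
\label{eq:two}
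A(x+d)-A(x)\\
\le\min\{\chi(d),\ H(x+d-u)-H(x-u)\}.
\end{multline}
Since $C'=\min\{G',\kappa\}$, this gives \eqref{eq:step} for $(A,C)$. Let $\lambda$ be the left side of (b) with $A$ in place of $H$. By \eqref{eq:two} and (b) for $H$, we have $\lambda\le0$, and $\lambda$ is at most the slope of every chord of $H$ to the right of $x+d$.

Let $z^*$ be an optimal temperature after cooling for $A$ at $z'$. If $z^*\le z$, we may also cool from $z$ to $z^*$. This gives $A(z')-A(z)\ge0$ and
\begin{equation*}
A(z')-A(z)\ge\kappa(z'-z)-K\ge C(z')-C(z)-K,
\end{equation*}
which prove both remaining inequalities. If $z^*>z$, then
\begin{equation*}
A(z')-A(z)\ge\kappa(z'-z^*)+H(z^*)-H(z).
\end{equation*}
The right side is at least $\kappa(z'-z^*)+G(z^*)-G(z)-K$, and hence at least $C(z')-C(z)-K$. In the setting of (b), it is also at least $(z^*-z)\lambda\ge(z'-z)\lambda$. This completes the induction.

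For the second inequality of (a), cut $[z,z']$ into pieces of length $c$ and at most one shorter piece, and apply \eqref{eq:step} to each. On a piece $[e,e+d]$, convexity gives $d\,G'(e+d)\le G(e+d+c)-G(e+c)$. The term $\chi(d)-\kappa d$ is zero when $d=c$ and at most $K$ otherwise.

For (c), suppose $A(x_0)<H(x_0)$. Then $H(x_0)>H(x_0-d)+\chi(d)$ for some $d>0$, so $H(x_0)>H(S)+K$. By (b), $H$ is strictly increasing on $[x_0,\infty)$, so $S\le x_0$. At any $x\ge x_0$, staying off and turning on both cost at least $H(S)+K$. Finally, $A=H$ on $(-\infty,s]$ by the definition of $s$ and continuity.
\end{proof}

\begin{lem}
\label{lem:B}
For every $t$, the following hold.

(a) Both $\rho(x,y)$ and $x-\rho(x,y)$ are nondecreasing in $x$.

(b) If $\rho(x,y)>0$ and $d\ge0$, then $\rho(x+d,y)\ge\min\{d,y\}$.

(c) The function $\Sigma_t$ is nondecreasing in both arguments. With $u=\rho(x,y)$ and $z=x-u$,
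\begin{equation*}
\Sigma_t(x,y)=\beta(z)+\int_z^xm+\E\,\Sigma_{t+1}(z+q_t,\max\{y,u\}).
\end{equation*}
\end{lem}
\begin{proof}
As in \cite[Prop.~3]{konda}, backward induction shows that $f_t$ and $B_t$ are jointly convex and nondecreasing in $y$. We use two facts from \cite{topkis}. Partial minimization over a sublattice preserves submodularity. Also, the smallest and largest minimizers of a submodular function over the sections of a sublattice are nondecreasing in the parameter.

We claim that $f_t$ is submodular, meaning that $\partial_zf_t$ is nonincreasing in $y$. This is clear for $t=T$. If it holds for $f=f_t$, write $B_t(x,y)=\min_{y'\ge y}b(x,y')$ with
\begin{equation*}
b(x,y')=\min_{0\le u\le y'}\{2\kappa u+f(x-u,y')\}.
\end{equation*}
The derivative
\begin{equation*}
\partial_xb=\med\{\partial_zf(x-y',y'),\ 2\kappa,\ \partial_zf(x,y')\}
\end{equation*}
is nonincreasing in $y'$. Hence $b$, $B_t$ and $f_{t-1}$ are submodular.

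For fixed $y$, the function $\phi(z,u)=2\kappa u+f(z,\max\{y,u\})$ is therefore convex and submodular. It follows that $\phi(x-u,u)$ is submodular in $(x,u)$ and $\phi(z,x-z)$ is submodular in $(x,z)$. This proves (a).

If $\rho(x,y)>0$, the convex function $z\mapsto f(z,y)-2\kappa z$ is strictly smaller at some $z<x$ than at $x$, so it is strictly increasing on $[x,\infty)$. The objective at $x+d$ is then strictly decreasing for $0\le u\le\min\{d,y\}$, which proves (b).

By the definitions of $\beta$ and $m$, $\Sigma_t(x,y)$ is the minimum over $u\ge0$ of the expression in (c), and $\rho$ attains it. Assume $\Sigma_{t+1}$ is nondecreasing. Lowering $y$ increases no term. Neither does replacing $x$ by $x'<x$ and $z$ by $\min\{x',z\}$. This proves (c) by induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Since $r$ is nondecreasing in $x$, Lemmas~\ref{lem:A}(c) and \ref{lem:B}(a) show that $v$ and $w$ are nonnegative and nondecreasing in $x$. To bound the cost, we write $u=\pi_t(x,y)$ and $z=x-u$ along the actual trajectory.

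\emph{Step 1: a comparison trajectory.} For the analysis only, we track a number $\ell_t\in(0,\Lambda]$, starting from $\ell_1=\Lambda$. Put
\begin{gather*}
\tilde x=x-2\Lambda+\ell_t,\qquad\tilde u=\psi(\ell_t),\qquad\tilde z=\tilde x-\tilde u,\\
\tilde M=\int_{\tilde z}^{\tilde x}m,\qquad\ell_{t+1}=\min\{\Lambda,\ \ell_t+u-\tilde u\}.
\end{gather*}
Step 2 will confirm that $\ell_{t+1}>0$. By construction, $\tilde x_{t+1}\le\tilde z_t+q_t$. Lemma~\ref{lem:B}(a) gives $u\le\psi(0)+2\Lambda+c\le\tilde u+2\Lambda+c$, so $\hat y_{t+1}\le\max\{\hat y_t,\tilde u_t\}$. We can therefore sum Lemma~\ref{lem:B}(c) over $t$ to get
\begin{align}
\E\Big[\sum_t\big(\beta_t(\tilde z_t)+\tilde M_t\big)&+P\hat y_{T+1}\Big]\le\Sigma_1(\tilde x_1,\hat y_1)\nonumber\\
&\le\Sigma_1(x_1,y_1)+P\Lambda.\label{eq:shadow}
\end{align}
The last inequality uses $\hat y_1\le y_1+\Lambda$ and the fact that $B_1$ is $P$-Lipschitz in $y$.

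\emph{Step 2: the cost of pre-cooling.} Let $\mu=m(x-\Lambda)$, so that $\mu r=\kappa\Lambda$. Write $\ell=\ell_t$ and define
\begin{equation*}
M=\max\Big\{\int_{x-w}^xm,\ \mu w\Big\},\qquad\ell'=\ell+w-\tilde u .
\end{equation*}
We claim that $0<\ell'\le\Lambda$ and
\begin{equation}
\label{eq:barrier}
M+\kappa\Lambda\ln(\ell/\ell')\le\tilde M/(1-\eps).
\end{equation}
We use that $\psi((1-\eps)r)\le w\le\psi(r)$, that $\tilde x\le x-\Lambda$, and that $\psi(\ell)$ and $\ell-\psi(\ell)$ are nondecreasing.

Suppose $w\le\tilde u$. As $m$ is nonincreasing, $\tilde M\ge M+\mu(\tilde u-w)$, which settles the case $w=\tilde u$. If $w<\tilde u$, then $\ell>(1-\eps)r$, and so
\begin{equation*}
\ell'\ge(1-\eps)r-\psi((1-\eps)r)+w\ge(1-\eps)r .
\end{equation*}
Hence $\kappa\Lambda\ln(\ell/\ell')\le\mu(\tilde u-w)/(1-\eps)$, and \eqref{eq:barrier} follows.

Suppose instead that $w>\tilde u$. Then $\ell<r$ and $\ell'\le r-\psi(r)+w\le r$. Hence $\kappa\Lambda\ln(\ell'/\ell)\ge\mu(w-\tilde u)$, and also $w-\tilde u\le\Lambda$. The top $w-\tilde u$ units of $[x-w,x]$ thus have $m\le\mu$. The remaining interval has length $\tilde u$ and ends at or above $\tilde x$, so it contributes at most $\tilde M$. Since also $\mu\tilde u\le\tilde M$, we get $M\le\tilde M+\mu(w-\tilde u)$, and \eqref{eq:barrier} follows again.

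Because $u\ge w$, we have $\ell_{t+1}\ge\ell'>0$, so \eqref{eq:barrier} holds with $\ell_{t+1}$ in place of $\ell'$. The logarithms then sum to $\ln(\Lambda/\ell_{T+1})\ge0$, and
\begin{equation}
\label{eq:precool}
\sum_tM_t\le\frac1{1-\eps}\sum_t\tilde M_t .
\end{equation}
Finally, if $w>0$, Lemma~\ref{lem:B}(b) gives $w\ge\min\{\eps r,\hat y\}=\eps r$. In that case
\begin{equation}
\label{eq:batch}
\eps M\ge\eps^2\kappa\Lambda=2K .
\end{equation}

\emph{Step 3: the excess in one period.} Define
\begin{equation*}
\Delta=K\one\{u>0\}-2\kappa u+H(z)-A(x).
\end{equation*}
We show, in four cases, that
\begin{equation}
\label{eq:excess}
\Delta\le\beta(\tilde z)+(1+\eps)M .
\end{equation}

(i) If $u=0$, then $x\le s$ and $\Delta=0$ by Lemma~\ref{lem:A}(c).

(ii) If $x>s$ and $z=S$, then $\Delta\le0$ by Lemma~\ref{lem:A}(c).

(iii) If $x>s$ and $z>S$, the limit in $v$ binds, so $u\ge\psi(0)+2\Lambda+c$. Hence $\kappa u\ge K$ and $z+c\le x-2\Lambda-\psi(0)\le\tilde z$. Let $z^*$ be an optimal temperature after cooling for $A$ at $x$, so that $A(x)\ge\kappa(x-z^*)+H(z^*)$. If $z^*\le z$, Lemma~\ref{lem:A}(a) and $G=C+\beta$ give
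\begin{equation*}
H(z)-H(z^*)\le\kappa(z-z^*)+\beta(z+c)+K,
\end{equation*}
and so $\Delta\le2K-3\kappa u+\beta(\tilde z)\le\beta(\tilde z)$.

If $z^*>z$, we claim that $H(z)\le A(x)+\kappa u$, which gives $\Delta\le K-\kappa u\le0$. When $H(z)\le H(S)+K$, the claim follows from Lemma~\ref{lem:A}(c). Otherwise, apply Lemma~\ref{lem:A}(b) from the point $S$ with $d=z-S$. The slope of $H$ between $z$ and $z^*$ is then at least $(K-\chi(d))/d\ge-\kappa$, so $H(z)\le H(z^*)+\kappa u\le A(x)+\kappa u$.

(iv) In the remaining cases, $u=w>0$. Put $z^\circ=x$ if $x\le s$ and $z^\circ=S$ otherwise. Then $z<z^\circ\le x$ and $A(x)\ge H(z^\circ)$. Lemma~\ref{lem:A}(a), the bound $-G'\le m$ and \eqref{eq:batch} give
\begin{equation*}
\Delta\le2K+G(z)-G(z^\circ)\le2K+M\le(1+\eps)M .
\end{equation*}

\emph{Step 4: summation.} By \eqref{eq:absorb} and the definition of $H_t$,
\begin{equation*}
J=\alpha_1x_1+A_1(x_1)+\E\Big[\sum_t\Delta_t+Py_{T+1}\Big].
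\end{equation*}
We have $y_{T+1}\le\hat y_{T+1}+2\Lambda+c$ and $\frac{1+\eps}{1-\eps}\le1+4\eps\le3$. Combining \eqref{eq:values}, \eqref{eq:shadow}, \eqref{eq:precool} and \eqref{eq:excess} gives
\begin{equation*}
J\le V_K+(1+4\eps)(V_P-V_0)+15\kappa W+5P\Lambda+Pc .
\end{equation*}
The last three terms equal $(25/\eps+\eps)\sqrt{KPW}$. Theorem~\ref{thm:main} gives $V_K+V_P-V_0\le V+\sqrt{2KPW}$. Since $\eps+\sqrt2\le1/\eps$, the proof is complete.
\end{proof}

\begin{rem*}
If $a_t\ge a>0$ for all $t$, then $W\le V/a$. Let $\delta=KP/(aV)$, which is the peak charge on a load $K/a$ as a fraction of the optimal cost. The merged policy has relative gap at most $(2+\sqrt2)\sqrt\delta$. The threshold policy has relative gap at most $4\eps+26\sqrt\delta/\eps$, which is $O(\delta^{1/4})$ as $\delta\to0$ for a suitable $\eps$. Suppose that $K$ and $a$ are fixed and $V$ grows at least linearly in $T$. Then both gaps vanish when $P=o(T)$. When $P$ is proportional to $T$, these bounds give only a constant factor.
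\end{rem*}

\section{Conclusion}
\label{sec:conc}

In the lossless model with convex penalties and bounded loads, setup costs and peak charges can be optimized separately and then combined. Their interaction is at most of order $\sqrt{KPW}$, with the sharp constants of Theorem~\ref{thm:main}, however the loads are correlated and the peak windows overlap. For independent loads and one peak charge, Theorem~\ref{thm:threshold} shows that a limited thermostat with a pre-cooling rule is nearly optimal whenever $\sqrt{KPW}$ is small compared with the optimal cost.

We have not described the exactly optimal policy, and the constants in Theorem~\ref{thm:threshold} are not optimized. It remains open whether a threshold feedback policy can match the $O(\sqrt{KPW})$ gap of the merged policy, and whether superposition persists when stored cooling leaks away as in \cite{chen}.

\end{document}
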